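# Tight Guarantees for Stock-Blind Dynamic Allocation and Pricing of Identical Cloud Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud service provider with $N$ identical virtual machines (VMs) must accept or refuse requests as they arrive. Farooq and Zhu proposed to optimize one threshold curve shared by all $N$ VMs, and to re-solve it when the stock changes. We ask how much this can lose. Values are i.i.d. and nonnegative with finite mean, and prices may be randomized. For Poisson arrivals and every $N$, we determine the exact worst-case fraction $\rho_N$ of the offline optimum that the best curve collects, for both productivity and revenue. It is the root of a single integral equation, which gives the Hill–Kertz constant $0.745\ldots$ for $N=1$ and about $0.805$ for $N=2$. The same constant is the tight guarantee, over all $n$, of a price list fixed in advance for $n$ buyers. We also prove that
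$$\rho_N=1-\frac1{\sqrt{2\pi N}}+\frac{\sqrt{\ln N}}{\sqrt{8\pi}\,N}+O\!\left(\frac1N\right).$$
For Poisson arrivals, the worst-case ratio keeps this expansion when the curve is continually re-solved, and when the benchmark is the optimal online policy.

## I. INTRODUCTION

A cloud service provider (CSP) that sells a limited number of VMs before a deadline can base its price on two things: the time and the remaining stock. A price that depends on time alone has practical advantages. It can be computed in advance and applied by many gateways, which need to be told only when the stock runs out. We call such a rule a *schedule*. Farooq and Zhu [1] write down the revenue of a schedule for $N$ identical VMs and derive its Euler–Lagrange equation. They then store the solutions in a lookup table, which is consulted as the stock changes.

For $N=1$ there is no stock to keep track of, so the best schedule is the best online policy. For $N\ge2$, a schedule cannot tell the first VM from the last. This raises two questions that [1] leaves untouched. What fraction of the optimum does the best schedule guarantee? And how much of the loss does the lookup table recover?

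The optimal online policy is classical [2], [3]. For $N=1$, its tight guarantee against the offline optimum is the Hill–Kertz constant [4]–[7]. For general $N$, a constant price guarantees $\gamma_N=1-e^{-N}N^N/N!$, and this is tight for constant prices [8]–[10]. Policies that use both time and stock have been bounded numerically [11] and through systems of $N$ differential equations [12], [13]. Prices fixed in advance are studied in [14]–[16]. For $N\ge2$, the best guarantees we know for them are those of Beyhaghi et al. [16], for example $0.7427$ at $N=2$. These also cover non-identical buyers whose order the seller chooses. For non-identical buyers in adversarial order, thresholds fixed in advance guarantee no more than a constant threshold [17]. Thresholds that depend on stock alone are treated in [18]. To our knowledge, the tight guarantee of schedules for i.i.d. values was not known for any $N\ge2$.

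In this paper, we determine it for every $N$, first for Poisson arrivals (Theorem 1) and then in the worst case over a fixed number of requests (Theorem 2). It is strictly larger than $\gamma_N$. We next show that, for Poisson arrivals, re-solving never hurts (Theorem 3) but improves the worst-case ratio by only $O(1/N)$ (Theorem 4). On the instance that proves this, the table loses a fraction asymptotic to $1/\sqrt{2\pi N}$, while a policy that merely holds back the last VM loses $O(1/N)$.

## II. SYSTEM MODEL

The CSP has $N$ VMs and the horizon is $[0,1]$. In the notation of [1], we set the efficiency $q$ to $1$ and the surcharge $S$ to $0$. The values of the requests, called complexities in [1], are i.i.d. copies of a nonnegative variable $X$ with $0<\mathbb EX<\infty$. We consider two arrival models.

- In the *Poisson model*, requests arrive at rate $\Lambda$.
- In the *fixed-count model*, exactly $n>N$ requests arrive one after another, and we put $\Lambda=n$.

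The Poisson model is meant unless we say otherwise. The objective is either *productivity*, the expected total value served, or expected *revenue*.

### A. Allocation & Pricing Rule

Let $Q(x)=\sup\{y:\Lambda\,\mathbb P(X\ge y)\ge x\}$ for $0<x\le\Lambda$. We give each request a *rank*, uniform on $(0,\Lambda)$, such that its value is $Q(\text{rank})$. The price $Q(x)$, with ties broken at random, admits the ranks up to $x$. We call $x$ the *rate* of this price.

The *reward curve* $r:[0,\infty)\to[0,\infty)$ is defined as follows. For productivity, $r(x)=\int_0^{\min(x,\Lambda)}Q$. For revenue, $r$ is the least nondecreasing concave majorant of $xQ(x)$. In both cases $r$ is continuous, concave and nondecreasing, with $r(0)=0$. It first reaches its maximum $\bar r$ at some $\bar x\le\Lambda$.

No price or lottery over prices with rate $x$ earns more than $r(x)/\Lambda$ per request. For $x\le\bar x$ this amount is attained, if necessary by a lottery between two prices that is drawn afresh for each request.

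Conversely, let $r\not\equiv0$ be concave and nondecreasing, with $r(0)=0$ and $r'(0)<\infty$, and suppose that $r$ is constant on $[\Lambda,\infty)$. Then $r$ is a reward curve for either objective: take $Q=r'$ for productivity and $Q(x)=r(x)/x$ for revenue.

For $k\ge1$, write
$$g_k(h)=\frac{e^{-h}h^{k-1}}{(k-1)!},\qquad G_k(h)=\int_h^\infty g_k=\mathbb P(\mathrm{Poisson}(h)<k),$$
and put $g=g_N$, $G=G_N$ and $G_0=0$. A *schedule* is an integrable rate function $x(t)\ge0$. With $H(t)=\int_0^tx$, a VM is still available at time $t$ with probability $G(H(t))$. The value of the schedule is therefore
$$V(x)=\int_0^1 r(x(t))\,G(H(t))\,dt. \tag{1}$$
When $r(x)=xQ(x)$, this is the functional of [1]. A rate above $\bar x$ is carried out as $\bar x$, which can only increase (1). We put $W=\sup_xV(x)$. Drawing a schedule at random cannot beat $W$.

In the fixed-count model, the counterpart of a schedule is a *price list*. It fixes in advance a rate $x_i$ for the $i$th request.

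### B. Benchmarks

Let $D$ be the optimal value of an online pricing policy. Let OPT be the offline optimum. For productivity, this is the expected sum of the $N$ largest values. For revenue, it is the revenue of the optimal auction among all the requests, which is the expected sum of the $N$ largest positive ironed virtual values [19]. In both cases a request of rank $x$ contributes $r'(x)$ if it is among the $N$ best.

Let $Z$ be the $N$th smallest rank among the other requests. Then
$$D\le \mathrm{OPT}=\int_0^\infty r'(x)\,\mathbb P(Z>x)\,dx=\mathbb E\,r(Z). \tag{2}$$
In the Poisson model we pad with worthless requests of rank above $\Lambda$, so that $Z$ has density $g$. In the fixed-count model, $Z/n$ has the $\mathrm{Beta}(N,n-N)$ law.

## III. METHODOLOGY

Comparing (1) with (2), we look for a schedule whose expected in-stock time at rates in $dx$ is $\rho\,g(x)\,dx$. Such a schedule collects $\rho\cdot\mathrm{OPT}$ whatever $r$ is. For $N=1$ this idea is due to Correa et al. [6], and its general form is the type coverage problem of [11]. It closes into a single equation here because, under a schedule, the expected number of sales determines the probability of being in stock.

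Define
$$M(h)=\mathbb E\min(Z,h)=\int_0^hG,\qquad B(x)=\mathbb E[Z;\,Z\le x]=N\big(1-G_{N+1}(x)\big).$$
For $0<\rho<1$, put
$$h_\rho(x)=M^{-1}\big(\rho B(x)\big),\qquad \tau_\rho(x)=\rho\int_0^x\frac{g(s)\,ds}{G(h_\rho(s))},\qquad T(\rho)=\tau_\rho(\infty). \tag{3}$$
Here $T(\rho)$ is the time needed to pass through all the rates in increasing order.

**Theorem 1.** *For every $N\ge1$, the equation*
$$\rho\int_0^\infty\frac{g(x)\,dx}{G\big(M^{-1}(\rho B(x))\big)}=1 \tag{4}$$
*has a unique root $\rho_N\in(0,1)$. In the Poisson model, for either objective,*
$$\inf_{\Lambda,\,X}\ \frac{W}{\mathrm{OPT}}=\rho_N .$$
*The increasing rate schedule $\tau_{\rho_N}^{-1}$, which depends only on $N$, collects at least $\rho_N\,\mathrm{OPT}$ on every instance.*

*Proof.* See Appendix A. ∎

Thus tailoring the rates to the instance gains nothing in the worst case. The next statement compares $\rho_N$ with the known constants.

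**Corollary 1.** *The number $\rho_1$ is the Hill–Kertz constant, and $\rho_N>\gamma_N$ for every $N$.*

*Proof.* For $N=1$ we have $G=1-M$. The substitution $y=e^{-x}$ turns (4) into Kertz's equation [5],
$$\int_0^1\frac{dy}{1/\rho-1+y(1-\ln y)}=1 .$$
For general $N$, Appendix A constructs a bounded function $r^*$, strictly concave on $(0,\infty)$, for which the maximum of (1) is $\rho_N\mathbb E\,r^*(Z)$. The constant schedule $x\equiv N$ has value $r^*(N)M(N)/N=\gamma_Nr^*(N)$. Since $\mathbb EZ=N$, Jensen's inequality shows that this exceeds $\gamma_N\mathbb E\,r^*(Z)$. ∎

The guarantee also holds in the classical setting of prophet inequalities, without assuming that $n$ is large.

**Theorem 2.** *In the fixed-count model, for either objective, every $n>N$ and every $X$, some price list collects at least $\rho_N\,\mathrm{OPT}$. No larger constant is valid for all $n$ and $X$.*

*Proof.* See Appendix B. ∎

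## IV. ADAPTIVE ALLOCATION AND PRICING BY RE-SOLVING

To define the lookup table, we need the optimal schedule with $k$ VMs and remaining time $u>0$. Let $W_k(u)$ be its value, so that $W=W_N(1)$. For $0<a<\bar r$, put
$$\beta(a)=\max_{x>0}\frac{r(x)-a}{x},$$
and let $\xi(a)\in(0,\bar x]$ be the largest maximizer. For $0<\mu<\bar r$, define
$$U_k(\mu)=\int_0^{b}\frac{dh}{\xi(\mu/G_k(h))},\qquad\text{where } G_k(b)=\mu/\bar r. \tag{5}$$

**Theorem 3.** *In the Poisson model, $U_k(\mu)=u$ has a unique root $\mu=\mu_k(u)$, and the schedule $x(t)=\xi\big(\mu/G_k(H(t))\big)$ attains $W_k(u)$. Let $R$ be the value of the policy that, in every state $(k,u)$, uses the opening rate $\xi(\mu_k(u))$ of this schedule. Then $R\ge W$.*

*Proof.* See Appendix C. ∎

We call this policy *the table*. The inequality $R\ge W$ is a continuous-time case of the principle that open-loop feedback control does at least as well as open-loop control [20].

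The table solves the variational problem of [1] afresh from the current state. The plots in [1] are computed by imposing the first-order condition on one function for all starting times at once. For $k\ge2$ this need not give the same thresholds, and we make no claim about that fixed point.

**Theorem 4.** *In the Poisson model, for either objective, each of*
$$\rho_N=\inf\frac W{\mathrm{OPT}},\qquad \inf\frac WD,\qquad \inf\frac R{\mathrm{OPT}},\qquad \inf\frac RD,$$
*with the infimum taken over $\Lambda$ and $X$, equals*
$$1-\frac1{\sqrt{2\pi N}}+\frac{\sqrt{\ln N}}{\sqrt{8\pi}\,N}+O\!\left(\frac1N\right)\qquad\text{as }N\to\infty. \tag{6}$$

*Proof.* See Appendix D. ∎

The hard instance has a rare large value and a common small one, like the examples against constant prices in [9], [10]. Small requests slightly outnumber the VMs. The best schedule postpones them to protect the chance of a large request. The table repeats this decision in every state, because each plan ignores the fact that it will be revised. As a result, about $\sqrt{2N/\pi}$ VMs or more remain unsold on average, although holding back one would have been enough.

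## V. NUMERICAL RESULTS & DISCUSSIONS

Table I lists approximate roots of (4), obtained by trapezoidal quadrature and interpolation. These values are not certified, and no proof depends on them. For $N=2$, for example, $h=h_\rho(x)$ solves
$$(2+h)e^{-h}=2-2\rho+\rho(2+2x+x^2)e^{-x},$$
and (4) reads $\rho\int_0^\infty xe^{h-x}(1+h)^{-1}dx=1$.

**Table I. Guaranteed fractions of OPT.**

| $N$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Constant price, tight ($\gamma_N$) | 0.632 | 0.729 | 0.776 | 0.805 | 0.825 |
| Price list, lower bound of [16] | 0.654 | 0.743 | 0.786 | 0.813 | 0.831 |
| **Schedule or price list, tight ($\rho_N$)** | **0.745** | **0.805** | **0.834** | **0.852** | **0.865** |
| Time and stock, lower bound of [12] as $n\to\infty$ | 0.745 | 0.829 | 0.865 | 0.888 | 0.904 |

For small stocks, time alone is valuable. At $N=2$ it covers about three quarters of the distance from the first row to the last. For large stocks the gain is of lower order than the loss, since $\gamma_N=1-(2\pi N)^{-1/2}+O(N^{-3/2})$ and so $\rho_N-\gamma_N\sim\sqrt{\ln N}/(\sqrt{8\pi}N)$.

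## VI. CONCLUSION

For i.i.d. values, we have found the exact guarantee of selling $N$ identical VMs at prices that ignore the stock. It is given by one equation that extends Kertz's, and it holds both for Poisson arrivals and in the worst case over a fixed number of requests. For Poisson arrivals and large $N$, re-solving changes the guarantee by only $O(1/N)$, and so does replacing the offline benchmark by the online one. The exact values of the last three ratios in Theorem 4 for a given $N\ge2$ are not determined here.

## APPENDIX A: PROOF OF THEOREM 1

**The root.** The function $h_\rho(x)$ is continuous and increasing in $\rho$, and it is at most $M^{-1}(\rho N)<\infty$. Hence $T(\rho)=\rho\,\mathbb E[1/G(h_\rho(Z))]$ is finite, continuous and strictly increasing, with $T(0+)=0$. For $\rho\ge\frac12$ we have $T(\rho)\ge\rho\,\mathbb E[1/G(h_{1/2}(Z))]$, and this expectation exceeds $1$. So $T(\rho)>1$ for $\rho$ near $1$, and the root exists and is unique.

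**The guarantee.** Suppose that $T(\rho)\le1$. Use the rate $x(t)=\tau_\rho^{-1}(t)$ until time $T(\rho)$, and rate $0$ afterwards. Differentiating $M(h_\rho(z))=\rho B(z)$ gives
$$h_\rho'(z)=\frac{\rho zg(z)}{G(h_\rho(z))}=z\,\tau_\rho'(z). \tag{7}$$
Therefore $H(\tau_\rho(z))=\int_0^zs\,\tau_\rho'(s)\,ds=h_\rho(z)$. Substituting $t=\tau_\rho(z)$ in (1) yields
$$V(x)=\int r(z)\,G(h_\rho(z))\,\tau_\rho'(z)\,dz=\rho\,\mathbb E\,r(Z). \tag{8}$$
Taking $\rho=\rho_N$ proves the guarantee.

The derivation of (8) applies to any bounded measurable $r\ge0$ with $r(0)=0$. It also applies to any $Z$ of finite mean whose density is continuous and positive on an interval $(0,z_{\max})$ and zero elsewhere, with $g,G,M,B$ defined from that $Z$.

**A worst case.** Let $\rho=\rho_N$, $h^*=h_\rho(\infty)$ and $\psi(x)=1/G(h_\rho(x))$. Then $\psi'>0$ on $(0,\infty)$ and $\psi\le1/G(h^*)$. Put $r^*(0)=0$ and
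$$r^*(x)=x\int_x^\infty\frac{\psi(s)}{s^2}\,ds=\int_0^1\psi(x/v)\,dv\qquad(x>0).$$
The second form shows that $r^*$ is increasing and at most $1/G(h^*)$. The first gives $r^*-x\,(r^*)'=\psi$, and hence $-x\,(r^*)''=\psi'>0$. So $r^*$ is strictly concave on $(0,\infty)$.

Define $w(h_\rho(z))=(r^*)'(z)/\psi(z)$ for $z>0$, and $w(h)=0$ for $h\ge h^*$. We claim that
$$r^*(x)\,G(h)\le1+x\,w(h)\qquad(x\ge0,\ h>0), \tag{9}$$
with equality when $h=h_\rho(x)$. For $h=h_\rho(z)$, this is the tangent inequality $r^*(x)\le\psi(z)+x\,(r^*)'(z)$ divided by $\psi(z)$. For $h\ge h^*$, it follows from $r^*\le1/G(h^*)$.

Any schedule has $x(t)=0$ almost everywhere on $\{H(t)=0\}$. Integrating (9) along it gives
$$\int_0^1r^*(x)\,G(H)\,dt\le1+\int_0^{H(1)}w\le1+\int_0^{h^*}w .$$
Both inequalities are equalities for the schedule $\tau_\rho^{-1}$. By (8), the maximum of (1) for $r^*$ is therefore $\rho_N\mathbb E\,r^*(Z)$.

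The function $r^*$ is not itself a reward curve, but
$$r_K(x)=\min\{Kx,\ r^*(x),\ r^*(K)\}$$
is one for every $\Lambda\ge K$. Since $r_K\le r^*$, it has $W\le\rho_N\mathbb E\,r^*(Z)$. By monotone convergence, $\mathbb E\,r_K(Z)\to\mathbb E\,r^*(Z)$ as $K\to\infty$. Hence $\inf W/\mathrm{OPT}\le\rho_N$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $Z$ have density $g$, and let $Y/n$ have the $\mathrm{Beta}(N,n-N)$ law. We mark the quantities in (3) with $Y$ or $Z$ according to the law used.

**Reduction to schedules.** Take a schedule with rates at most $n$. Draw $n$ independent uniform times, sort them, and give the $i$th request the rate at the $i$th time. Equivalently, each request has its own independent uniform time. For a request at time $t$, each other request comes earlier and qualifies with probability $H(t)/n$. So a VM is available with probability
$$\mathbb P\big(\mathrm{Bin}(n-1,H(t)/n)<N\big)=G_Y(H(t)).$$
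This random list has expected value (1) with $G_Y$ in place of $G$, and some realization of the times does at least as well. By (2) and (8), it suffices to prove that $T_Y(\rho)\le T_Z(\rho)$.

**Comparing the two laws.** Let $\phi:(0,n)\to(0,\infty)$ be the increasing map for which $\phi(Y)$ has the law of $Z$. We first show that $\theta(y)=\phi(y)/y$ is nondecreasing. This is the standard sign-change argument for the star order [21].

Fix $c>0$. The density of $cY$ divided by $g$ is proportional to
$$e^z\big(1-z/(cn)\big)^{n-N-1}\,\mathbf 1\{z<cn\},$$
which is log-concave. So the set where this ratio exceeds $1$ is an interval. The function $\mathbb P(cY\le z)-\mathbb P(Z\le z)$ increases on that interval and is nonincreasing on either side of it. It vanishes at $0$ and at $\infty$, so it cannot be positive at one point and negative at a later one. At $z=cy$ it has the sign of $\theta(y)-c$. Since $c$ is arbitrary, $\theta$ is nondecreasing.

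Now fix $y\in(0,n)$ and let $h=h^Y_\rho(y)$. Then $M_Y(h)=\rho B_Y(y)<M_Y(y)$, so $0<h<y$. We have
$$\rho B_Z(\phi(y))-M_Z(\phi(h))=\rho\,\mathbb E[Y\theta(Y);\,Y\le y]-\mathbb E[Y\theta(Y);\,Y\le h]-h\,\theta(h)\,G_Y(h).$$
Subtracting $\theta(h)\big(\rho B_Y(y)-M_Y(h)\big)=0$ turns the right side into
$$\rho\,\mathbb E\big[Y(\theta(Y)-\theta(h));\,h<Y\le y\big]+(1-\rho)\,\mathbb E\big[Y(\theta(h)-\theta(Y));\,Y\le h\big]\ \ge 0 .$$
Hence $\phi(h)\le h_\rho^Z(\phi(y))$, and so
$$G_Y\big(h^Y_\rho(y)\big)=G_Z(\phi(h))\ge G_Z\big(h^Z_\rho(\phi(y))\big).$$
Taking reciprocals and averaging over $y=Y$ gives $T_Y(\rho)\le T_Z(\rho)$.

**Tightness.** Use the curve $r_K$ of Appendix A, with $n\ge K$. A list earns at most
$$\frac1n\sum_{i=1}^nr_K(x_i)\,\mathbb P(S_{i-1}<N),$$
where $S_i$ is a sum of independent Bernoulli variables with means $x_1/n,\dots,x_i/n$. Capping the rates at $K$ does not decrease this expression, so assume that all $x_i\le K$.

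Le Cam's inequality [22] bounds the total variation distance between a Bernoulli sum and the Poisson law of the same mean by the sum of the squared means. Here that bound is at most $K^2/n$. Also, $G_Z$ is $1$-Lipschitz. Compare the list with the schedule that equals $x_i$ on $((i-1)/n,i/n]$. It follows that the list earns at most
$$\rho_N\mathbb E\,r^*(Z)+r^*(K)\,\frac{K^2+K}{n}.$$
As $n\to\infty$, $Y$ converges in law to $Z$, so $\mathrm{OPT}\to\mathbb E\,r_K(Z)$. Letting $n\to\infty$ and then $K\to\infty$ finishes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 3

**The optimal schedule.** The function $\beta$ is a maximum of affine functions, so it is convex. Its right derivative is $-1/\xi$, so $\xi$ is nondecreasing and right-continuous. Extend $\beta$ by $0$ on $[\bar r,\infty)$.

By dominated convergence, $U_k$ is continuous. It is strictly decreasing, and the bounds $b/\bar x\le U_k(\mu)\le b/\xi(\mu)$ show that it maps $(0,\bar r)$ onto $(0,\infty)$. So $\mu_k(u)$ exists, is unique and is continuous in $u$.

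Put $w_\mu(h)=G_k(h)\,\beta(\mu/G_k(h))$. By the definition of $\beta$,
$$r(x)\,G_k(h)\le\mu+x\,w_\mu(h),$$
with equality if $h<b$ and $x=\xi(\mu/G_k(h))$. Integrating along any schedule gives
$$W_k(u)\le\mu u+\int_0^bw_\mu\qquad\text{for every }\mu\in(0,\bar r). \tag{10}$$
For $\mu=\mu_k(u)$, let $H$ be the inverse of $h\mapsto\int_0^h ds/\xi(\mu/G_k(s))$. This is the stated schedule. It has $H(u)=b$, so it attains the right side of (10) and is optimal.

Thus $W_k$ is a minimum of affine functions of $u$, and $\mu_k(u)$ is a supergradient at $u$. Since $\mu_k$ is continuous, $W_k'=\mu_k$.

**The table.** Fix $\mu=\mu_k(u)$ and write $\xi_h=\xi(\mu/G_k(h))$. The function $w_\mu$ is Lipschitz on $[0,b]$. With $a=\mu/G_k(h)$, almost everywhere
$$w_\mu'(h)=-g_k(h)\big(\beta(a)-a\beta'(a)\big)=-g_k(h)\,\frac{r(\xi_h)}{\xi_h}.$$
Run the optimal $k$-VM schedule with only $k-1$ VMs. Since $G_k-G_{k-1}=g_k$,
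$$W_k(u)-W_{k-1}(u)\le\int_0^b\frac{r(\xi_h)}{\xi_h}\,g_k(h)\,dh=w_\mu(0)-w_\mu(b)=\beta(\mu).$$
For the opening rate $x=\xi(\mu)$, it follows that
$$W_k'=\mu=r(x)-x\beta(\mu)\le r(x)-x\,(W_k-W_{k-1}).$$
The value $R_k(u)$ of the table satisfies $R_k'=r(x)-x\,(R_k-R_{k-1})$ almost everywhere. Hence $\Delta_k=R_k-W_k$ obeys
$$\Delta_k'+x\Delta_k\ge x\Delta_{k-1},\qquad \Delta_k(0)=0,\qquad \Delta_0\equiv0.$$
An integrating factor and induction on $k$ give $\Delta_k\ge0$. ∎

## APPENDIX D: PROOF OF THEOREM 4

Since $W\le R\le D\le\mathrm{OPT}$, all four ratios lie between $W/\mathrm{OPT}$ and $R/D$. It suffices to bound $\rho_N$ from below by (6), and to bound $R/D$ from above by (6) on one instance.

Let $N$ be large. Put $\ell=\sqrt{\ln N}$ and
$$p_j=\frac{e^{-j}j^j}{j!}=\frac1{\sqrt{2\pi j}}+O(j^{-3/2}).$$
We use three facts. First, $\mathbb E(j-\mathrm{Poisson}(j))^+=jp_j$, so $M(N)=N-Np_N$. Second, the median $m_k$ defined by $G_k(m_k)=\frac12$ satisfies $k-\frac13<m_k<k$ [23]. Third, uniformly for $|d|\le\sqrt N\ln N$,
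$$g_{N+1}(N+d)=p_N\,e^{N\ln(1+d/N)-d}=(1+o(1))\,p_N\,e^{-d^2/(2N)}. \tag{11}$$

**Lower bound on $\rho_N$.** Let
$$\eta=\frac{\ell-2}{\sqrt{2\pi}},\qquad h^*=N+\eta,\qquad \rho=\frac{M(h^*)}N .$$
We show that $T(\rho)<1$. Since $g=O(N^{-1/2})$ uniformly, the median bound gives $G=\frac12+O(\ell/\sqrt N)$ on $[N,h^*]$. Therefore
$$N(1-\rho)=Np_N-\frac\eta2+o(1),\qquad \int_0^{h^*}(1-G)=Np_N+\frac\eta2+o(1). \tag{12}$$
Let $z(h)$, for $0<h<h^*$, be the inverse of $h_\rho$. By (7), $T(\rho)=\int_0^{h^*}dh/z(h)$ and $\rho=\int_0^{h^*}G(h)\,dh/z(h)$. So
$$T(\rho)-\rho=\int_0^{h^*}\frac{1-G(h)}{z(h)}\,dh. \tag{13}$$
We split this integral at $h_0=N-\sqrt N\ln N$.

For $h<h_0$, we have $z(h)\ge h$ because $B\le M$. Also $(1-G(h))/h\le g(h_0)$, because $g$ increases on $[0,N-1]$. This range contributes at most $h_0\,g(h_0)=Ng_{N+1}(h_0)$, which is $o(1/N)$ by (11).

For $h\ge h_0$, the definition of $h_\rho$ gives
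$$G_{N+1}(z(h))=\frac{M(h^*)-M(h)}{\rho N}\le\frac{h^*-h_0}{\rho N}=O\big(\ell^2N^{-1/2}\big).$$
Put $z_0=N+(\ell-1)\sqrt N$. The density $g_{N+1}$ decreases on $[N,\infty)$, so (11) gives
$$G_{N+1}(z_0)\ge\frac{\sqrt N}2\,g_{N+1}\Big(N+\big(\ell-\tfrac12\big)\sqrt N\Big)\ge c\,e^{\ell/2}N^{-1/2}$$
for an absolute constant $c>0$. Since $e^{\ell/2}/\ell^2\to\infty$, we get $z(h)\ge z_0$ throughout $[h_0,h^*)$.

Combining these bounds with (12) and (13),
$$N\big(T(\rho)-\rho\big)\le\frac N{z_0}\Big(Np_N+\frac\eta2\Big)+o(1)=Np_N+\frac\eta2-\frac{\ell-1}{\sqrt{2\pi}}+o(1).$$
The right side equals $N(1-\rho)-1/\sqrt{2\pi}+o(1)$. Hence $T(\rho)<1$ for large $N$, and
$$\rho_N>\rho=1-p_N+\frac{\eta}{2N}+o(1/N),$$
which has the form (6).

**The hard instance.** Let $\Lambda=K=N+\ell\sqrt N$ and $\varepsilon=1/N$, and take
$$r(x)=K\min(x/\varepsilon,1)+\min(x,K).$$
This is a reward curve for either objective. Since $r(x)=K+x$ on $[\varepsilon,K]$, a policy that uses only the rates $\varepsilon$ and $K$ has value
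$$K\cdot\mathbb E[\text{time in stock}]+\mathbb E[\text{number of sales}]. \tag{14}$$
Let $A(s)$ count the requests that arrive in the last $s/K$ units of time. It is a Poisson process of rate $1$ on $[0,K]$. Let $\mathcal E$ be the event that no request of rank at most $\varepsilon$ arrives. Then $\mathbb P(\mathcal E)\ge1-1/N$.

**Lower bound on $D$.** Use rate $K$ while at least two VMs remain, and rate $\varepsilon$ for the last one. On $\mathcal E$ the stock never runs out, so (14) gives
$$D\ge K(1-1/N)+N-1-\mathbb E(N-A(K))^+ .$$
By (11),
$$\mathbb E(N-A(K))^+\le\mathbb E[K-A(K);\,A(K)\le N]=K\,g_{N+1}(K)=O(1).$$
Hence $D\ge K+N-O(1)$. Jensen's inequality gives $\mathrm{OPT}\le r(N)=K+N$, so this policy collects a fraction $1-O(1/N)$ of OPT.

**Upper bound on $R$.** Here $\bar r=2K$. We have $\xi(a)=\varepsilon$ for $a<K$, and $\xi(a)=K$ for $K\le a<2K$. By (5), $U_k(K)=m_k/K$. So in state $(k,u)$ the table uses rate $K$ if $Ku\le m_k$, and rate $\varepsilon$ otherwise.

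Work on $\mathcal E$, and fix an integer $0\le j\le N$. Let $k$ be the stock when $Ku=j$. If nothing has been sold, then $k=N\ge j$. Otherwise the latest sale was made at rate $K$ from stock $k+1$, which requires $j\le m_{k+1}<k+1$. In both cases $k\ge j$.

At most $A(j)$ further sales occur. So on $\mathcal E$ the final stock is at least
$$L=\max_{0\le j\le N}\big(j-A(j)\big).$$
Since $0\le L\le N$ and $\mathbb P(\mathcal E^c)\le1/N$, the expected final stock is at least $\mathbb EL-1$.

For a random walk with i.i.d. integrable steps and $S_0=0$, the Kac–Spitzer formula [24] states that $\mathbb E\max_{0\le j\le N}S_j=\sum_{j=1}^N\mathbb ES_j^+/j$. Therefore
$$\mathbb EL=\sum_{j=1}^Np_j=\sqrt{2N/\pi}+O(1).$$
By (14), $R\le K+N-\sqrt{2N/\pi}+O(1)$. Dividing by the lower bound on $D$,
$$\frac RD\le1-\frac{\sqrt{2N/\pi}}{2N+\ell\sqrt N}+O\!\left(\frac1N\right)=1-\frac1{\sqrt{2\pi N}}+\frac{\ell}{\sqrt{8\pi}\,N}+O\!\left(\frac1N\right).\qquad∎$$
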